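# OCO-S² Without Fading Memory: Near-Tight Regret for Scheduled and Self-Triggered Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In OCO-S² (Liu, Yang, and Lei 2026), decisions drive a known linear plant and are held between synchronizations. For stable plants, $T/K$ periodic synchronizations give dynamic regret $O((1+V_T)\sqrt{KT})$. We determine how far stability can be relaxed when the costs are jointly convex, Lipschitz, and fixed in advance. Sublinear regret is possible exactly when the plant has a bounded step response, which permits undamped oscillation. On such plants the timing of communication becomes decisive. Periodic synchronization can incur linear regret. Over plants with a given step-response bound and *return time* at most $\tau$, the best fixed timetable has minimax regret $\widetilde\Theta(V_T\sqrt{K\tau T})$. A server that chooses synchronization times from its observations attains $\widetilde\Theta(V_T\sqrt{(K+\tau)T})$. These two rates concern deterministic learners with full participation, $V_T\ge2$, $\tau\ge12$, and the range in which they are sublinear. The upper bounds also hold in expectation under partial participation, and use messages of the size of the state and decision.

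## 1 Introduction

Online decisions often act on a physical system that a server can reach only occasionally. Liu, Yang, and Lei (2026) model this as online convex optimization with stateful costs and sparse communication, or OCO-S². Their method synchronizes every $K$ rounds and has regret $O((1+V_T)\sqrt{KT})$ against comparators of path length $V_T$. It relies on fading memory, $\|A^k\|\le C_A\rho^k$, and its constants diverge as $\rho\to1$.

We ask how much of this guarantee survives without fading memory. The question is particular to held decisions. A learner that acts in every round can usually damp an oscillating plant by feedback. A learner that acts rarely cannot rely on this, and each change it makes may excite an oscillation that never decays. The phase of that oscillation depends on the round in which the change was made. Choosing a synchronization time therefore also chooses a direction in which to move the state.

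Two quantities govern the answer. The *step gain* $\Gamma$ is the supremum of the step response. The *return time* $\tau$ is the time after which the step response only repeats earlier values, up to a small tolerance. For jointly convex Lipschitz costs fixed in advance, our contributions are as follows.

1. We identify the plants on which learning is possible. If $\Gamma=\infty$, every learner has linear regret, even with communication in every round. If $\Gamma<\infty$, then $\tau<\infty$, and a self-triggered method with $T/K$ synchronizations has regret $\widetilde O((1+V_T)\sqrt{(K+\tau)T})$ whenever this is at most $T$. The bound depends on the plant only through $\Gamma$ and $\tau$.

2. We show that no fixed timetable can match this. For $2\le V_T\le T/\tau$, a lossless ring of $\tau$ cells forces regret $\Omega(V_T\min\{\sqrt{K\tau T},T\})$, which is tight up to logarithms in the sublinear range. At $K=\tau=\sqrt T$ and $V_T=2$, every timetable has linear regret, even a random one. Self-triggering achieves $\widetilde O(T^{3/4})$.

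3. We show that the self-triggered rate is nearly optimal. In the sublinear range, with $V_T\ge2$ and $\tau\ge12$, deterministic learners suffer $\Omega(V_T\sqrt{(K\log\tau+\tau)T})$ on some plant. Thus linear dependence on $V_T$ and some logarithmic loss are both necessary.

## 2 Related Work

**Online convex optimization with memory.** The closest work is Liu, Yang, and Lei (2026), whose dynamics, comparator class, and client sampling we retain. Other results assume a finite window (Anava, Hazan, and Mannor 2015; Qiu et al. 2026) or a finite effective memory capacity (Kumar, Dean, and Kleinberg 2023). An undamped plant has neither. Online control treats plants that are not stable by applying feedback in every round and comparing with stabilizing or mixing policies (Agarwal et al. 2019; Golowich et al. 2024). Our comparators may oscillate forever, and our learner acts rarely.

**Sparse communication and limited switching.** For pointwise losses, equal blocks achieve the optimal order $\sqrt{KT}$ against adaptive adversaries (Chen et al. 2020). Randomized switching and irregular batches are studied by Sherman and Koren (2021), Mhaisen and Iosifidis (2026), and Qiao and Wu (2026). In those models the time of a switch has no lasting effect on a state.

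In control theory, periodic sampling can destroy controllability (Kalman, Ho, and Narendra 1963), and timed steps can cancel vibration (Singer and Seering 1990). Triggered sampling can also outperform periodic sampling (Åström and Bernhardsson 2002; Heemels, Johansson, and Tabuada 2012). Our periodic counterexample is an instance of the first phenomenon. We are not aware of earlier regret bounds for held decisions on undamped plants.

**Techniques.** We treat a dynamic comparator as one static vector, following Zhang, Cutkosky, and Paschalidis (2023) and Jacobsen and Orabona (2024). We sparsify by Maurey's method (Pisier 1981), organized as in Bentley and Saxe (1980) and Giles (2008). Negative movement terms between consecutive iterates are well known (Syrgkanis et al. 2015; Yu and Zhao 2026). We need them at all dyadic scales at once. Our update for this purpose resembles a nested form of the Lookahead optimizer (Zhang et al. 2019). The lower bounds build on the usual random-sign argument and on lacunary frequencies.

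## 3 Problem Setup

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\mathbb B$ for the unit ball. For a sequence of vectors $h=(h_1,\dots,h_T)$, let $\|h\|_q=(\sum_s\|h_s\|^q)^{1/q}$ and $\operatorname{tot}(h)=\sum_sh_s$. Assume $T\ge2$, and put
$$\Lambda=1+\lceil\log_2T\rceil,\qquad \Lambda'=\Lambda/(\Lambda-1).$$
For an integer $b\ge1$, let $\operatorname{lev}(b)$ be the largest $j$ with $2^j\mid b$, and let $b^-=b-2^{\operatorname{lev}(b)}$. The letters $c,C$ denote positive absolute constants. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$.

### 3.2 Stateful Online Decision Model

The state follows $\chi_{t+1}=A\chi_t+Bu_t+Ed_t$ with $\chi_1=0$ and $u_t\in\mathcal Z$. The matrices are known and the clients observe the disturbances. The disturbance response is the same for the learner and every comparator, so we absorb it into the costs and set $d_t=0$.

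Let $x_t=(\chi_t,u_t)\in\mathbb R^n$, where $n=n_\chi+n_u$. Let $h_t=u_t-u_{t-1}$, with $u_0=0$. Then
$$x_t=x_t(h):=\sum_{s\le t}F^{t-s}Jh_s,\qquad F=\begin{pmatrix}A&B\\0&I\end{pmatrix},\quad J=\begin{pmatrix}0\\I\end{pmatrix}.$$
We call $h$ a *history* and write $x(h)=(x_t(h))_{t\le T}$. The matrices $F^kJ$ form the step response.

### 3.3 Sparse Communication and Partial Participation

A synchronization takes place at the end of a round. The server samples $m$ of the $N$ clients uniformly and obtains first-order feedback on the block that has just ended. It then chooses the decision to hold until the next synchronization. At most $T/K$ synchronizations are allowed, where $K$ is a positive integer.

We distinguish three protocols.

- **Periodic:** the synchronization times are the multiples of $K$.
- **Scheduled:** the times form a fixed timetable, which may depend on the plant, $T$, $K$, and $V_T$.
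- **Self-triggered:** at each synchronization, the server chooses the next time from the information it then holds.

### 3.4 Dynamic-Regret Metric

Round $t$ has cost $f_t=\frac1N\sum_if_{i,t}$. The regret is
$$\mathrm{Reg}_T(V_T)=\sum_{t=1}^Tf_t(x_t)-\min_{u^\star}\sum_{t=1}^Tf_t(x_t^\star).$$
The minimum is over $u^\star\in\mathcal Z^T$ with $\sum_{t\ge2}\|u_t^\star-u_{t-1}^\star\|\le V_T$, and $x^\star$ is the trajectory of $u^\star$.

### 3.5 Analysis Assumptions

**Assumption 1 (Action domain).** The set $\mathcal Z$ is compact and convex, with $\mathbb B\subseteq\mathcal Z\subseteq R\,\mathbb B$.

This is a normalization. Any nontrivial compact convex set takes this form after translation, restriction to its affine hull, and scaling. The response to the translation is absorbed into the costs.

**Assumption 2 (Costs).** The functions $f_{i,t}:\mathbb R^n\to\mathbb R$ are convex, $G$-Lipschitz, and fixed before play.

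Liu, Yang, and Lei require convexity only of a stationary surrogate, so joint convexity is a stronger hypothesis. We do not use their stability, smoothness, or heterogeneity assumptions. The symbol $\nabla$ applied to a cost denotes a fixed choice of subgradient.

### 3.6 Step Gain and Return Time

Define
$$\Gamma=\sup_{k\ge0}\|F^kJ\|\ge1,\qquad \mathcal A=\operatorname{conv}\{F^kJv:k\ge0,\ \|v\|\le1\}.$$
The set $\mathcal A$ is symmetric, and $F\mathcal A\subseteq\mathcal A\subseteq\Gamma\mathbb B$.

Let $\delta=1/(12Rn)$. The *return time* $\tau$ is the least integer such that every $k\ge0$ has an index $j(k)\in\{0,\dots,\tau-1\}$ with
$$(F^k-F^{j(k)})J\,\mathbb B\subseteq\delta\mathcal A.\tag{1}$$

If $\Gamma<\infty$, then $\tau<\infty$. Indeed, $\mathcal A$ contains a neighborhood of zero in its span, and the bounded sequence $F^kJ$ is totally bounded. For a stable plant, $\tau$ is at most a settling time. For a periodic step response, it is at most the period.

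## 4 Algorithm

The server learns which history it wishes it had played. It approximates that history by one that changes in few entries. It then edits the plant's past accordingly: by (1), a step taken in a suitable round has almost the same effect as a step taken long ago.

Time is divided into *frames* of $\ell\ge3\tau$ rounds. Stage $b=0,1,\dots$ occupies the rounds $\mathcal T_b=(t_b,t_{b+1}]$, where $t_0=0$. Each stage consists of whole frames, except when the horizon interrupts it.

**Planning.** Put $W=R+V_T$ and
$$\mathcal H=\Big\{h:\|h\|_1\le W,\ \sum_{s\le t}h_s\in\mathcal Z\text{ for all }t\Big\},\qquad\psi(h)=2\Lambda\|h\|_{\Lambda'}^2.$$
The set $\mathcal H$ contains the history of every comparator. Let $\eta_j=\eta/(1+(j+1)/\Lambda)$. Starting from $\theta_0=0$, define
$$\theta_b=\theta_{b^-}-\eta_{\operatorname{lev}(b)}\sum_{b^-\le a<b}g_a,\qquad h^b=\arg\max_{h\in\mathcal H}\{\langle\theta_b,h\rangle-\psi(h)\}.\tag{2}$$
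Longer dyadic groups of gradients thus receive slightly smaller step sizes. Write $\Delta_b=h^b-h^{b^-}$.

**Lemma 1 (Movement at all scales).** For any $M\le T$, any $g_0,\dots,g_{M-1}$, and any $h\in\mathcal H$,
$$\sum_{b<M}\langle g_b,h^b-h\rangle\le\frac{4\Lambda W^2}\eta+\frac\eta2\sum_{b<M}\|g_b\|_\infty^2-\frac Q{2\eta\Lambda},\qquad Q:=\sum_{0<b<M}\|\Delta_b\|_1^2.$$

**Sparsifying.** The increment $\Delta_b$ will be replaced by about $2^{\operatorname{lev}(b)}$ steps. The resulting error lasts for $2^{\operatorname{lev}(b)}$ stages, so the total squared error is controlled by $Q$.

**Lemma 2 (Sparse increments).** Let $\Delta$ be a history, $y\in(\mathbb R^n)^T$, and $k\ge1$. There is a history $\hat\Delta$, supported on round $1$ and at most $k$ rounds in the support of $\Delta$, such that $\operatorname{tot}(\hat\Delta)=\operatorname{tot}(\Delta)$, $\|\hat\Delta\|_1\le3\|\Delta\|_1$, and
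$$\|y+x(\hat\Delta-\Delta)\|_\Lambda^2\le\|y\|_\Lambda^2+64\Lambda\Gamma^2\|\Delta\|_1^2/k.$$

**Editing.** A *list* is a finite collection of pairs $(s,v)$, where $s$ is any integer and $v\in\mathbb R^{n_u}$. Its *mass* is $\sum\|v\|$. Its *effect* at a time $t$ no earlier than any of its entries is $\sum F^{t-s}Jv$.

**Lemma 3 (Editing the past).** Suppose $u\in\mathcal Z$ is held at the end of round $t$. Consider a list with $k$ entries, times at most $t$, mass $\mu$, and $u+\sum v\in\mathcal Z$. Put $q=\lfloor3\mu\rfloor+1$. There are feasible decisions for the next $q$ frames with the following properties.

1. They end at $u+\sum v$ and have total variation at most $9R\mu$.
2. They change only in the first $2\tau+1$ rounds of a frame. For each $q'\le q$, they change at most $k+4q'$ times in the first $q'$ frames.
3. At the end of frame $q$, the effect of these changes differs from that of the list by an element of $\frac\mu{2n}\mathcal A$.

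**Algorithm 1: OCO-S²-Edit**

*Input:* frame length $\ell$ and step size $\eta$.

In stage $0$, hold $u=0$ for one frame. Set $\hat h^0=0$, $g_0=0$, and $\nu_1=0$. For $b=1,2,\dots$, do the following at time $t_b$.

1. Compute $h^b$ by (2).
2. Apply Lemma 2 to $\Delta_b$ with $k=2^{\operatorname{lev}(b)}$ and $y=x(\hat h^{b^-}-h^{b^-})$. Set $\hat h^b=\hat h^{b^-}+\hat\Delta_b$.
3. Form the list of nonzero entries of $\hat h^b-\hat h^{b-1}$. Let $y_b=x_{t_b}-x_{t_b}(\hat h^{b-1})$. If $n\mid b$, append at most $n+1$ entries, of total mass at most $\nu_b$, whose effect at $t_b$ is $-y_b$.
4. Let $\mu_b$ be the mass of the list. Execute the list by Lemma 3; this determines $t_{b+1}$. Synchronize before each change of decision and at $t_{b+1}$.
5. For $t\in\mathcal T_b$, let $\hat\nabla_t$ be the average of $\nabla f_{i,t}(x_t(h^b))$ over the clients sampled for the block containing $t$. Set
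$$(g_b)_s=\sum_{t\in\mathcal T_b}(F^{t-s}J)^\top\hat\nabla_t\quad(s\le t_b),\qquad(g_b)_s=0\quad(s>t_b).$$
6. Set $\nu_{b+1}=\nu_b\mathbf 1[n\nmid b]+\mu_b/(2n)$.

Appendix A.4 verifies that these steps are well defined.

## 5 Main Results

Assumptions 1 and 2 are in force throughout.

### 5.1 Communication Complexity

**Proposition 4 (Synchronization complexity).** Suppose $\Gamma<\infty$. With $\ell=11\Lambda K+3\tau$, Algorithm 1 is self-triggered and synchronizes at most $T/K$ times. With $\ell=3K\tau$, it can run on a fixed timetable of at most $T/K$ times. Each synchronization exchanges $2mn$ scalars.

### 5.2 Dynamic Regret for the Incurred Cost

**Theorem 5 (Regret without fading memory).** Suppose $\Gamma<\infty$. For every $V_T\ge0$ and $1\le m\le N$, Algorithm 1 with step size
$$\eta=\frac1{G\Gamma R}\min\Big\{\frac W{\sqrt{\Lambda\ell T}},\ \frac1{6000\Lambda^2\ell}\Big\}$$
satisfies
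$$\mathbb E\,\mathrm{Reg}_T(V_T)\le C\,G\Gamma R\,(X+X^2/T).$$
For the two frame lengths of Proposition 4, respectively,
$$X=(R+V_T)\Lambda^2\sqrt{(K+\tau)T}\qquad\text{and}\qquad X=(R+V_T)\Lambda^2\sqrt{K\tau T}.$$
The only randomness is client sampling.

The hypothesis on $\Gamma$ cannot be weakened.

**Proposition 6 (Unbounded step response).** If $\Gamma=\infty$, there is $c_0>0$, depending on the plant, with the following property. For all large $T$, every learner has expected regret at least $c_0T$ on some sequence of $1$-Lipschitz linear costs. This holds even when $K=1$ and $V_T=0$.

### 5.3 Lower Bounds on Timing

The next two theorems use $\mathcal Z=[-1,1]$, identical clients, and $6$-Lipschitz convex costs. They hold even if the learner sees each entire cost function after its round.

**Theorem 7 (Timetables).** For each $p\ge2$, there is a plant with $\Gamma\le3$ and $\tau\le p$ on which the following holds whenever $2\le V_T\le T/p$. Every possibly randomized learner of the stated type has, on some fixed cost sequence, expected regret at least

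- **(a)** $cV_T\sqrt{pT}$, for any protocol;
- **(b)** $cV_T\min\{\sqrt{KpT},T\}$, for a scheduled protocol;
- **(c)** $cV_TT$, for the periodic protocol when $p\mid K$;
- **(d)** $cV_T\min\{Kp,T\}$, for a random timetable drawn independently of the costs, provided $Kp\ge8$.

**Theorem 8 (Self-triggering).** Let $r\ge1$ be an integer and $p=4r3^r$. There is a plant with $\Gamma\le3$ and $\tau\le p$ on which the following holds whenever $2\le V_T\le T/p$ and $T\ge4r^2K$. Every deterministic learner that changes its decision at most $T/K$ times has regret at least $cV_T\sqrt{rKT}$ on some fixed cost sequence.

To compare the bounds, take $\mathcal Z=[-1,1]$, $G=6$, and $m=N$. Let $\mathcal R_{\rm sch}$ and $\mathcal R_{\rm self}$ be the minimax regrets of deterministic scheduled and self-triggered learners. Each is maximized over known plants with $\Gamma\le3$ and return time at most $\tau$.

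**Corollary 9 (Product versus sum).** Let $\tau\ge12$ and $V_T\ge2$. Each of the following lines holds whenever its right-hand side, without the constant $C$, is at most $T$:
$$cV_T\sqrt{K\tau T}\le\mathcal R_{\rm sch}\le CV_T\Lambda^2\sqrt{K\tau T},$$
$$cV_T\sqrt{(K\log\tau+\tau)T}\le\mathcal R_{\rm self}\le CV_T\Lambda^2\sqrt{(K+\tau)T}.$$

**Discussion and limiting cases.** First, fix any plant with bounded step response. In the sublinear range, Theorem 5 recovers the rate $(1+V_T)\sqrt{KT}$ of Liu, Yang, and Lei up to $\log^2T$. In particular, $\sqrt T$ synchronizations still give static regret $\widetilde O(T^{3/4})$. Periodic synchronization does not suffice: Theorem 7(c) with $p=2$ gives linear dynamic regret for every even $K$.

Second, on a stable plant, retuning the step size in their bound gives $O(\sqrt{(1+V_T)KT})$ for $V_T\le T/K$. Without fading memory this improvement is impossible. A comparator can use its path budget to build an oscillation of amplitude proportional to $V_T$.

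Third, the obstructions also appear on weakly damped plants. Our examples have $A=U$ and $B=(U-I)\xi$, with $U$ orthogonal. Replacing $U$ by $\rho U$ keeps $\Gamma\le3$ and gives fading memory with $C_A=1$. For fixed $T$, the trajectories converge uniformly over feasible decisions as $\rho\uparrow1$. The lower bounds therefore persist, up to an additive $1$, for $\rho$ close enough to $1$.

Finally, our optimality statements are worst-case over plants, and they count synchronizations rather than scalars. Our messages have length $n$, compared with $n_u$ in the original method. The return time may be large when many incommensurate frequencies are present. We do not claim Theorem 8 for randomized learners.

## 6 Conclusion

For jointly convex Lipschitz costs, the limit of learning in OCO-S² is a bounded step response. Within that limit, a fixed timetable pays for the product of the communication interval and the return time. Self-triggering pays for their sum, up to logarithms. The exact logarithmic factor remains open.

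## Appendix A: Proofs of the Upper Bounds

We use two standard facts (Kakade, Shalev-Shwartz, and Tewari 2012).

- A closed convex function is $1/\beta$-strongly convex in a norm exactly when its conjugate is $\beta$-smooth in the dual norm.
- On sequences of Euclidean vectors, $\frac12\|\cdot\|_\Lambda^2$ is $\Lambda$-smooth in $\|\cdot\|_\Lambda$.

The second fact gives, for any bounded random $z$ with mean zero,
$$\mathbb E\|y+z\|_\Lambda^2\le\|y\|_\Lambda^2+\Lambda\,\mathbb E\|z\|_\Lambda^2.\tag{A.1}$$
Since $T^{1/\Lambda}\le2$, we have $\|h\|_1\le2\|h\|_{\Lambda'}$ and $\|x(h)\|_\Lambda\le2\Gamma\|h\|_1$. Hence $\psi$ is $1$-strongly convex in $\|\cdot\|_1$, and $0\le\psi\le2\Lambda W^2$ on $\mathcal H$.

### A.1 Proof of Lemma 1

Let $\Phi(\theta)=\max_{h\in\mathcal H}\{\langle\theta,h\rangle-\psi(h)\}$. It is convex and $1$-smooth in $\|\cdot\|_\infty$, with $\Phi(0)=0$ and $h^b=\nabla\Phi(\theta_b)$. Strong concavity of the objective at its maximizer gives
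$$\Phi(\theta)\ge\Phi(\theta')+\langle\nabla\Phi(\theta'),\theta-\theta'\rangle+\tfrac12\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|_1^2.\tag{A.2}$$

Pad the gradients with zeros to length $2^{\Lambda-1}$. For a dyadic interval $I=[a,a+2^j)$ with $2^j\mid a$, define
$$\gamma_I=\sum_{b\in I}g_b,\qquad P_I(\kappa)=\frac{\Phi(\theta_a-\kappa\gamma_I)-\Phi(\theta_a)}\kappa.$$
Put $\theta'=\theta_a-\eta_j\gamma_I$ and $D_I=\|\nabla\Phi(\theta')-h^a\|_1$. By convexity and then (A.2),
$$\begin{aligned}\Phi(\theta_a-\eta_{j-1}\gamma_I)-\Phi(\theta')&\ge\Big(\frac{\eta_{j-1}}{\eta_j}-1\Big)\langle\nabla\Phi(\theta'),\theta'-\theta_a\rangle\\&\ge\Big(\frac{\eta_{j-1}}{\eta_j}-1\Big)\Big(\Phi(\theta')-\Phi(\theta_a)+\tfrac12D_I^2\Big).\end{aligned}$$
Since $1/\eta_j-1/\eta_{j-1}=1/(\eta\Lambda)$, this rearranges to
$$P_I(\eta_{j-1})\ge P_I(\eta_j)+\frac{D_I^2}{2\eta\Lambda}.\tag{A.3}$$

If $j\ge1$, let $I'$ and $I''$ be the two halves of $I$. By (2), $\theta_{a+2^{j-1}}=\theta_a-\eta_{j-1}\gamma_{I'}$. Therefore
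$$P_I(\eta_{j-1})=P_{I'}(\eta_{j-1})+P_{I''}(\eta_{j-1}).$$
Sum (A.3) over all dyadic intervals and telescope across levels. With $\eta_{-1}=\eta$, $\eta_{\Lambda-1}=\eta/2$, and $\gamma=\sum_bg_b$, we obtain
$$\sum_bP_{\{b\}}(\eta)\ge\frac2\eta\Phi\Big(-\frac\eta2\gamma\Big)+\frac{\sum_ID_I^2}{2\eta\Lambda}\ge-\langle\gamma,h\rangle-\frac{2\psi(h)}\eta+\frac Q{2\eta\Lambda}.$$
The last inequality uses $D_{[b^-,b)}=\|\Delta_b\|_1$. Finally, smoothness gives $\langle g_b,h^b\rangle\le-P_{\{b\}}(\eta)+\frac\eta2\|g_b\|_\infty^2$. Summing over $b$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Assume $\Delta\ne0$, since otherwise $\hat\Delta=0$ works. Draw a round $s$ with probability $\|\Delta_s\|/\|\Delta\|_1$, and put $v=\|\Delta\|_1\Delta_s/\|\Delta_s\|$. Let $\zeta$ be the sum of a step $v$ in round $s$ and a step $\operatorname{tot}(\Delta)-v$ in round $1$. Then
$$\mathbb E\zeta=\Delta,\qquad\operatorname{tot}(\zeta)=\operatorname{tot}(\Delta),\qquad\|\zeta\|_1\le3\|\Delta\|_1.$$
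In particular, $\|x(\zeta-\Delta)\|_\Lambda\le8\Gamma\|\Delta\|_1$.

By (A.1), for any vector, some value of $\zeta$ has the following property: adding $x(\zeta-\Delta)/k$ increases the squared $\Lambda$-norm by at most $64\Lambda\Gamma^2\|\Delta\|_1^2/k^2$. Starting from $y$, choose $k$ such values in succession. Their average is the required $\hat\Delta$. ∎

### A.3 Proof of Lemma 3

If $\mu=0$, hold $u$. Otherwise, split the list into $q$ consecutive sublists of mass $\mu/q$, cutting at most one entry at each boundary. Let $\bar v=\sum v$, and let $\bar v_i$ be the corresponding sum for sublist $i$. Append $(t,\bar v/q-\bar v_i)$ to sublist $i$. The appended entries cancel one another. Each sublist now has sum $\bar v/q$ and mass at most $\epsilon:=3\mu/q\le1$.

Frame $i$ executes sublist $i$. Let $a$ be its first round, and let $u'=u+(i-1)\bar v/q\in\mathcal Z$ be the decision held before it. Make these changes:

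- add $-\epsilon u'$ in round $a$;
- for each entry $(s,v)$, add $v$ in round $a+\tau-j(a+\tau-s)\in[a+1,a+\tau]$;
- add $\epsilon u'$ in round $a+2\tau-j(2\tau)\in[a+\tau+1,a+2\tau]$.

Until the last change, the decision lies in $(1-\epsilon)u'+\epsilon\mathbb B\subseteq\mathcal Z$. Afterwards it equals $u'+\bar v/q\in\mathcal Z$. The total variation is at most $q\epsilon(1+2R)\le9R\mu$. Beyond the original entries, each frame contributes at most one cut piece, one appended entry, and two further changes. This proves properties 1 and 2.

At time $a+2\tau$, the effect of the changes minus the effect of the sublist is
$$F^\tau\sum_{(s,v)}\big(F^{j(a+\tau-s)}-F^{a+\tau-s}\big)Jv+\big(F^{j(2\tau)}-F^{2\tau}\big)J\epsilon u'.$$
By (1), this lies in $2R\delta\epsilon\mathcal A$. It remains there at later times because $F\mathcal A\subseteq\mathcal A$. Summing over frames gives an element of $6R\delta\mu\mathcal A=\frac\mu{2n}\mathcal A$. ∎

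### A.4 Proof of Theorem 5

We proceed in five steps. Let $M\le T$ be the number of stages. Let $\ell_b$ be the number of rounds of stage $b$ within the horizon, and put $Y=\sum_b\ell_b^2$ and $L=G\Gamma R$. All error quantities for stage $0$ are zero.

**Step 1: The algorithm is well defined.** The vector $\theta_b$ is supported on rounds at most $t_b$. The same holds for $h^b$, because deleting later entries preserves feasibility and the linear term while lowering $\psi$. It therefore also holds for $\hat h^b$. Moreover, $\operatorname{tot}(\hat h^b)=\operatorname{tot}(h^b)\in\mathcal Z$.

We claim that $y_b\in\nu_b\mathcal A$ and that the decision component of $y_b$ is zero. This holds for $b=1$. Suppose it holds for $b$. Carathéodory's theorem in $\mathbb R^n$ then supplies the entries appended in line 3, and their vectors sum to zero. The list thus takes the held decision from $\operatorname{tot}(\hat h^{b-1})$ to $\operatorname{tot}(\hat h^b)\in\mathcal Z$, so Lemma 3 applies. Properties 1 and 3 of that lemma, with $F\mathcal A\subseteq\mathcal A$, give the claim for $b+1$.

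**Step 2: Sparsification error and edit mass.** Let $e_b=\|x(\hat h^b-h^b)\|_\Lambda$. By Lemma 2,
$$e_b^2\le e_{b^-}^2+64\Lambda\Gamma^22^{-\operatorname{lev}(b)}\|\Delta_b\|_1^2.$$
An index $a\ge1$ occurs in the chain $b,b^-,(b^-)^-,\dots$ exactly when $a\le b<a+2^{\operatorname{lev}(a)}$. Unrolling and summing therefore gives
$$\sum_be_b^2\le64\Lambda\Gamma^2Q.\tag{A.4}$$

Comparing the chains of $b$ and $b-1$ gives
$$\hat h^b-\hat h^{b-1}=\hat\Delta_b-\sum_{0\le j<\operatorname{lev}(b)}\hat\Delta_{b-2^j}.\tag{A.5}$$
The right-hand side has at most $\Lambda$ terms. Each $\hat\Delta_a$ occurs only for $b=a$ and $b=a+2^{\operatorname{lev}(a)}$. With $\omega_b=\|\hat h^b-\hat h^{b-1}\|_1$, Cauchy–Schwarz yields
$$\sum_b\omega_b^2\le18\Lambda Q.\tag{A.6}$$

**Step 3: Residuals and stage lengths.** Lines 3 and 6 imply
$$\mu_b\le\omega_b+\nu_b,\qquad\nu_b\le\frac1{2n}\sum_{\max\{0,b-n\}\le a<b}\mu_a.$$
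The second inequality gives $\sum_b\nu_b^2\le\frac14\sum_b\mu_b^2$. The first inequality and (A.6) then give
$$\sum_b\mu_b^2\le72\Lambda Q,\qquad\sum_b\nu_b^2\le18\Lambda Q.\tag{A.7}$$
Since $\ell_b\le\ell(1+3\mu_b)$, we have $\ell_b^2\le\ell\ell_b+\frac12\ell_b^2+\frac92\ell^2\mu_b^2$. Hence
$$Y\le2\ell T+648\ell^2\Lambda Q.\tag{A.8}$$

**Step 4: Tracking the plan.** For $t\in\mathcal T_b$, the state $x_t$ equals $x_t(\hat h^{b-1})+F^{t-t_b}y_b$ plus the effect of the changes made so far in stage $b$. Thus
$$\|x_t-x_t(h^b)\|\le e_b+\Gamma(\omega_b+\nu_b+9R\mu_b).$$
By (A.4), (A.6), and (A.7), the right-hand side has Euclidean norm over $b$ at most $100R\Gamma\sqrt{\Lambda Q}$. Lipschitz continuity and Cauchy–Schwarz give
$$\sum_b\sum_{t\in\mathcal T_b}\big[f_t(x_t)-f_t(x_t(h^b))\big]\le100L\sqrt{\Lambda QY}.\tag{A.9}$$

**Step 5: Regret of the plan.** Let $h^\star\in\mathcal H$ be the history of an optimal comparator. It is deterministic because the costs are fixed.

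The plan $h^b$ and all block boundaries in stage $b$ are determined before that stage's clients are sampled. Hence $\hat\nabla_t$ is conditionally unbiased for a subgradient of $f_t$ at $x_t(h^b)$. For the final unreported block, define $\hat\nabla_t$ using all clients; the algorithm never uses it. In every stage, $\|g_b\|_\infty\le G\Gamma\ell_b$.

The vector $g_b$ omits the comparator's steps within $\mathcal T_b$. Their total contribution is at most
$$G\Gamma\sum_b\ell_b\sum_{s\in\mathcal T_b}\|h_s^\star\|\le LW\sqrt Y.$$
Convexity, Lemma 1, and (A.9) now imply
$$\mathbb E\,\mathrm{Reg}_T\le\mathbb E\Big[\frac{4\Lambda W^2}\eta+\frac\eta2L^2Y-\frac Q{2\eta\Lambda}+LW\sqrt Y+100L\sqrt{\Lambda QY}\Big].$$
Apply the inequalities
$$LW\sqrt Y\le\frac{W^2}{2\eta}+\frac\eta2L^2Y,\qquad100L\sqrt{\Lambda QY}\le\frac Q{4\eta\Lambda}+10^4\eta L^2\Lambda^2Y.$$
With $C_1=10^4+1$ and (A.8), we obtain
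$$\mathbb E\,\mathrm{Reg}_T\le\frac{5\Lambda W^2}\eta+2C_1\eta L^2\Lambda^2\ell T+\Big(648C_1\eta L^2\Lambda^3\ell^2-\frac1{4\eta\Lambda}\Big)\mathbb EQ.$$
The last coefficient is nonpositive because $\eta\le1/(6000L\Lambda^2\ell)$. Substituting $\eta$ leaves
$$\mathbb E\,\mathrm{Reg}_T\le CL\big(W\Lambda^{3/2}\sqrt{\ell T}+W^2\Lambda^3\ell\big).$$
The two choices of $\ell$ give the theorem. ∎

### A.5 Proof of Proposition 4

If $\ell\ge T$, no synchronization is needed. Otherwise at most $2T/\ell$ frames begin, so $M\le2T/\ell$.

By (A.5) and Lemma 2, $\hat h^b-\hat h^{b-1}$ has at most $2^{\operatorname{lev}(b)+1}$ nonzero entries. At most $M/2^j$ positive indices below $M$ have level $j$, so these entries number at most $2\Lambda M$ in total. Residual corrections add at most $2M$ entries. Lemma 3 adds four changes per frame, and each stage needs one closing synchronization. The total is at most
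$$(2\Lambda+7)\frac{2T}\ell\le\frac{11\Lambda T}\ell,$$
which is at most $T/K$ for the first choice of $\ell$.

For the scheduled version, synchronize before each of the first $2\tau+1$ rounds of every frame except the first. These times include all those that the algorithm needs. There are at most $3\tau T/\ell=T/K$ of them.

For a block $(t',t'']$ in stage $b$, the server sends $y=x_{t'}(h^b)$. Client $i$ returns
$$\sum_{t'<t\le t''}(F^{t-t'})^\top\nabla f_{i,t}(F^{t-t'}y)\in\mathbb R^n.$$
Multiplying the average report by $(F^{t'-s}J)^\top$ gives the block's contribution to $(g_b)_s$. ∎

## Appendix B: Proofs of the Lower Bounds

All signs below are independent and uniform. A lower bound on regret averaged over the signs implies the same bound for some fixed cost sequence.

### B.1 Proof of Proposition 6

Let $\mathcal S=\operatorname{span}\mathcal A$. It is $F$-invariant and, by Cayley–Hamilton, is spanned by the columns of $F^jJ$ for $j<n$. Therefore
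$$\|F^k|_{\mathcal S}\|\le C_F\max_{j<n}\|F^{k+j}J\|$$
for a plant-dependent constant $C_F$.

If $\Gamma=\infty$, the powers of $F|_{\mathcal S}$ are unbounded. By the Jordan form, their norms grow at least linearly. Taking $k=T-n$, we find $t\le T$ and unit vectors $v,w$ with $\langle w,F^{t-1}Jv\rangle\ge c_0T$.

Use the cost $\sigma\langle w,x\rangle$ in round $t$, with a random sign $\sigma$, and zero cost elsewhere. The learner's expected cost is zero. The constant comparator $-\sigma v\in\mathcal Z$ has cost at most $-c_0T$. ∎

### B.2 Lossless Plants

Let $U$ be orthogonal with $U^p=I$, and let $\|\xi\|^2\le2$. Take $A=U$, $B=(U-I)\xi$, and $\mathcal Z=[-1,1]$. Then $F^kJ=((U^k-I)\xi,1)$, so $\Gamma\le3$ and $\tau\le p$. Moreover,
$$U^{-t}(\chi_t+\xi u_t)=\sum_{s\le t}h_sU^{-s}\xi,\tag{B.1}$$
and the left-hand side is a $\sqrt3$-Lipschitz linear function of $x_t$.

The *ring* of length $p$ has $U^{-1}e_i=e_{i+1\bmod p}$ and $\xi=e_0$. For the ring, (B.1) is the vector $z_t$ with coordinates
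$$z_t(i)=\sum_{s\le t,\ s\equiv i\ (\mathrm{mod}\ p)}h_s.$$
A change of decision therefore moves one coordinate, determined by the round of the change.

### B.3 Proof of Theorem 7

Use the ring, and put $w=\lfloor V_T/2\rfloor\ge V_T/4$. Fix a residue $i$. A comparator can play $1$ in the first $w$ rounds congruent to $i$ and $0$ otherwise. Its path length is at most $V_T$. Since $wp\le T/2$ and $p\ge2$, it has $z_t(i)=w$ for all $t>T/2$. Its negative has $z_t(i)=-w$.

Suppose that, among rounds $t>T/2$, the learner can change $z_t(i)$ only in a fixed set of $k$ rounds. Cut the second half of the horizon immediately before these rounds. This gives at most $k+1$ intervals, with lengths $L_j$. Use the cost $\sigma_jz_t(i)$ on interval $j$, and zero cost in the first half.

On each interval, the learner's coordinate is constant and is chosen before $\sigma_j$ is seen. Its expected cost is zero. Khintchine's inequality, $\mathbb E|\sum_j\sigma_jL_j|\ge(\sum_jL_j^2/2)^{1/2}$ (Szarek 1976), and Cauchy–Schwarz give
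$$\mathbb E\,\mathrm{Reg}_T\ge w\,\mathbb E\Big|\sum_j\sigma_jL_j\Big|\ge\frac{V_TT}{12\sqrt{k+1}}.$$

For (a), every residue has $k\le T/p+1$. For (b), the pigeonhole principle gives a residue with $k\le T/(Kp)$. For (c), all changes occur in rounds congruent to $1$ modulo $p$, so $i=0$ has $k=0$.

For (d), let $L_0=\lfloor\min\{Kp/8,T/2\}\rfloor\ge1$. The second half contains at least $T/(4L_0)$ disjoint windows of length $L_0$. There are thus at least $2T/K$ pairs of a window and a residue. For some pair, with residue $i$, the timetable permits a change in that window at that residue with probability at most $1/2$.

Use the cost $|z_t(i)-\sigma w|$ on this window and zero elsewhere. A comparator has cost zero. When no such change is permitted, $z_t(i)$ is independent of $\sigma$ throughout the window, so the expected cost is at least $w$ per round. The expected regret is at least $wL_0/2$. ∎

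### B.4 Proof of Theorem 8

**Step 1: The plant.** Let $U$ be the direct sum of the ring of length $p=4r3^r$ and planar rotations through the angles $2\pi/3^i$, for $i=1,\dots,r$. Give $\xi$ the ring component $e_0$ and the component $(r^{-1/2},0)$ in each plane. Then $U^p=I$ and $\|\xi\|^2=2$.

Let $z_t$ be the ring part of (B.1). The first coordinate of its $i$-th planar part equals $\varphi_i(z_t)$, where
$$\varphi_i(z)=r^{-1/2}\sum_{j=0}^{p-1}z(j)\cos(2\pi j/3^i).$$
Partition the ring into its residue classes modulo $3^r$, each of size $4r$. Let $\mathcal E$ be the subspace of vectors constant on each class, and let $\varrho(z)=\operatorname{dist}(z,\mathcal E)$.

If $\zeta$ has at most $2r$ nonzero coordinates, Cauchy–Schwarz within each class shows that its projection on $\mathcal E$ has squared norm at most $\|\zeta\|^2/2$. Consequently,
$$|\varphi_i(\zeta)|\le\sqrt2\,\|\zeta\|\le2\varrho(\zeta).\tag{B.2}$$

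**Step 2: The costs.** After the first $\lfloor T/2\rfloor$ rounds, place $r$ epochs of length $T'=\lfloor T/(2r)\rfloor$. Our assumptions give $T'\ge T/(4r)\ge rK$. Costs outside the epochs are zero.

Epoch $i$ is divided into phases. A phase with sign $\sigma$ has cost
$$\sigma\varphi_i(z_t)+2\varrho(z_t).$$
Reading both terms from (B.1) defines a convex $6$-Lipschitz function of $x_t$.

Before a phase begins, simulate the deterministic learner under both signs. End the phase at the first round in which one of the following occurs:

- either simulation makes its $r$-th change of the phase;
- the phase reaches length $rK$;
- the epoch ends.

Only then draw the sign. The phase length is thus determined before its sign.

During the phase, the simulated vectors $z_t^+$ and $z_t^-$ differ in at most $2r$ coordinates. By (B.2), the learner's conditional expected cost in each round is
$$\tfrac12\varphi_i(z_t^+-z_t^-)+\varrho(z_t^+)+\varrho(z_t^-)\ge0.$$

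**Step 3: Fluctuation within epochs.** Let $P_i$ be the number of phases in epoch $i$. A phase ended by the first rule contains $r$ actual changes with conditional probability at least $1/2$. The expected number of such phases, over all epochs, is at most $2T/(rK)\le8T'/K$. The other phases number at most $r(T'/(rK)+1)\le2T'/K$. Hence at least half of the epochs satisfy
$$\mathbb EP_i\le20T'/(rK).$$

Let $\Sigma_i=\sum_j\sigma_jL_j$, summed over the phases of epoch $i$, where $L_j$ is the phase length. Put $v=rKT'\ge KT/4$. For each of the epochs just identified, orthogonality of martingale increments, Cauchy–Schwarz, and Jensen's inequality give
$$\mathbb E\Sigma_i^2=\mathbb E\sum_jL_j^2\ge\frac{T'^2}{\mathbb EP_i}\ge\frac v{20}.$$
The lengths are predictable and $\sum_jL_j^2\le v$ always. Thus $\mathbb Ee^{\lambda\Sigma_i}\le e^{\lambda^2v/2}$ for all real $\lambda$. Integrating the resulting tail bound gives $\mathbb E\Sigma_i^4\le16v^2$. By Hölder's inequality,
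$$\mathbb E|\Sigma_i|\ge\frac{(\mathbb E\Sigma_i^2)^{3/2}}{(\mathbb E\Sigma_i^4)^{1/2}}\ge c\sqrt{KT}.\tag{B.3}$$

**Step 4: The comparator.** Choose $\epsilon_i\in\{-1,1\}$ with $\epsilon_i\Sigma_i=-|\Sigma_i|$. There are residues $s^+$ and $s^-$ modulo $3^r$ such that
$$\pm\epsilon_i\cos(2\pi s^\pm/3^i)\ge\tfrac12\qquad\text{for all }i.$$
To find them, choose base-three digits in order. The $i$-th digit leaves the earlier angles unchanged and offers three equally spaced values for the $i$-th angle. One of these is within $\pi/3$ of the desired direction. Necessarily $s^+\ne s^-$.

Put $w=\lceil V_T/(8r)\rceil\le V_T/2$ and $\alpha=V_T/(8rw)\le1$. For $s\le wp\le T/2$, set $h_s^\star=\pm\alpha$ when $s\equiv s^\pm\pmod{3^r}$. Set all other entries to zero. The steps alternate in sign, so the decisions are feasible. There are $8rw$ steps, so the path length is at most $V_T$.

Throughout the epochs, this comparator has $z^\star\in\mathcal E$ and $\epsilon_i\varphi_i(z^\star)\ge V_T/(2\sqrt r)$. Its total cost is therefore at most
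$$-\frac{V_T}{2\sqrt r}\sum_i|\Sigma_i|.$$
The learner's expected cost is nonnegative by Step 2. Applying (B.3) to at least $r/2$ epochs gives expected regret at least $cV_T\sqrt{rKT}$. ∎

### B.5 Proof of Corollary 9

The upper bounds follow from Theorem 5, since $X=O(T)$ in the stated ranges. Either range also implies $V_T\tau\le T$ and $T\ge4\Lambda^4K$.

The scheduled lower bound is Theorem 7(b) with $p=\tau$. For the self-triggered bound, let $r$ be the largest integer with $4r3^r\le\tau$. Then $c\log\tau\le r\le\Lambda$, so Theorem 8 applies and gives $cV_T\sqrt{KT\log\tau}$. Theorem 7(a) gives $cV_T\sqrt{\tau T}$. The larger of these two bounds proves the claim. ∎
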